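\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A False Alarm Law for the Circular Chatterjee Periodogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Folding irregularly timed observations at a trial frequency turns time into a circular predictor. Maximizing the circular Chatterjee coefficient over a band of frequencies then gives a rank version of the string-length period search of astronomy. We find the null law of its highest peak. We assume $n$ iid pairs of a time, with bounded density on $[0,1]$, and a non-atomic response. The band lies above frequency one, spans at least an octave, and ends between $n^\epsilon$ and $\exp(n^{o(1)})$. The null hypothesis is only that the population coefficient of the folded data is at most $n^{-1/2-\epsilon}$ throughout the band, so the response may depend strongly on time. The standardized peak then exceeds $u$ with probability $1-\exp\{-Lu\varphi(u)\}$, with vanishing relative error for $1\le u\le n^{o(1)}$. Here $\varphi$ is the normal density, and $L$ is explicit and is estimated by one sum over pairs. For uniformly distributed times and polynomial bands beginning above $n^{1/2+2\epsilon}$, the resulting $p$-value is asymptotically exact under Ornstein--Uhlenbeck red noise plus normal measurement error, without any estimate of the noise spectrum. For iid responses we also prove an asymptotic upper bound, with the best constant, for every deterministic schedule. The results hold equally for Chatterjee's original penalty and for the Lafler--Kinman statistic computed from ranks.
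\end{abstract}

\section{Introduction}

Many circular predictors are phases, and a phase is defined only after a period has been chosen. When the period is unknown, observations $(T_i,Y_i)$ of a time and a response give a different circular predictor $\omega T_i \bmod 1$ for every trial frequency $\omega$. One then computes a measure of association at every frequency in a band and reports the highest peak. The chance of seeing so high a peak when nothing is periodic is called the false alarm probability. This paper determines it when the measure is a Chatterjee-type rank coefficient.

Chatterjee's coefficient \cite{chatterjee2021} adds up the differences between response ranks at neighboring values of the predictor. Majumdar \cite{majumdar2026} constructed its circular version,
\[
 \xi_n^\circ=1-\frac{6}{n^2(n+1)}\sum_{k=1}^n d_k(n-d_k),
\]
where $d_k$ is the cyclic increment of the response rank along the $k$th edge of the predictor circle. For non-atomic marginals he proved that its limit $\xi^\circ$ vanishes only under independence, and that under independence $\sqrt{5n}\,\xi_n^\circ$ is asymptotically standard normal. The coefficient needs no origin, binning or model for the shape of the dependence, so it is well suited to a period search. The limit theorem, however, concerns one ordering of the data. So do the moderate deviation theorem of Liu, Shao and Xu \cite{liu2026} and the local power theory of Auddy, Deb and Nandy \cite{auddy2021} for the original coefficient.

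Astronomers have used sums of this kind since Lafler and Kinman \cite{lafler1965}, under the name of string lengths \cite{dworetsky1983,clarke2002}. Zucker \cite{zucker2015} studied rank-based variants, and Hall, Reimann and Rice \cite{hall2000} developed the estimation theory of smoothed phase folding. False alarm probabilities are well understood for fitted sinusoids, starting from Fisher's test \cite{fisher1929}. The closest result to ours is that of Baluev \cite{baluev2008}, who used the upcrossing bounds of Davies \cite{davies1987} to obtain a closed formula for the Lomb--Scargle periodogram under Gaussian white noise. For string lengths we know of no such formula or limit theorem. The available tools are simulation and fitted extreme-value distributions \cite{giertych2022,suveges2014}. Moreover, calibration against white noise can produce false periods when the background is correlated \cite{vaughan2016}.

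There are three difficulties. A string length is a step function of the frequency, so upcrossing formulas for smooth processes do not apply. Its values at frequencies in a rational ratio are correlated however far apart they are. Finally, if the response has an aperiodic dependence on time, the ranks are not exchangeable given the times, and no permutation argument is available.

Our main result is Theorem~\ref{thm:main}. Let the pairs be iid, with times of bounded density on $[0,1]$ and non-atomic responses. Let the band $[a,b]$ satisfy $1\le a\le b/2$ and $n^\epsilon\le b\le\exp(n^{o(1)})$, and suppose that the population coefficient is at most $n^{-1/2-\epsilon}$ at each of its frequencies. Then the highest standardized peak $M_n$, which is essentially $\sqrt{5n}\max_\omega\xi_n^\circ$, satisfies
\begin{equation}\label{eq:intro}
 \P(M_n>u)\sim 1-\exp\{-Lu\varphi(u)\},\qquad
 L=30\,n(b-a)\,\E\big[|T_1-T_2|\,h(|U_1-U_2|)^2\big],
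\end{equation}
for $1\le u\le n^{o(1)}$. Here $h(x)=x(1-x)$, $U_i$ is the population rank of $Y_i$, and $\varphi$ is the standard normal density.

The error in \eqref{eq:intro} is relative, so the formula covers the very small levels needed when many series are screened. All remaining dependence of the response on time enters through the single number $L$, which can be estimated directly. The effective number of independent trials is $Lu^2$. It grows in proportion to the sample size, whereas the corresponding number in Baluev's formula does not.

Section~2 defines the periodogram and replaces sample ranks by population ranks. Section~3 proves a Gaussian approximation with relative error, and Section~4 studies the covariance across frequencies. Section~5 proves \eqref{eq:intro}, together with an upper bound for iid responses on an arbitrary schedule. Section~6 treats trends, red noise and periodic alternatives, and shows that the exponent $1/2$ in the null hypothesis cannot be lowered. Section~7 gives the algorithm.

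\subsection{Notation}

Write $\|x\|$ for the distance from $x$ to the nearest integer, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\lambda$ for the uniform law on $[0,1]$ or on $\mathbb R/\Z$. The response is real or circular, and a circular response is ranked from an arbitrary origin. Let $R_i\in\{1,\ldots,n\}$ be the rank of $Y_i$, and let $U_i=F_Y(Y_i)$, which has law $\lambda$. When the phases $\omega T_i\bmod 1$ are distinct, $\mathcal E(\omega)$ is the cycle formed by the $n$ unordered pairs of indices whose phases are adjacent.

Laws and bands may change with $n$, and all estimates are for large $n$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the frequencies. An event has \emph{overwhelming probability} if it fails with probability at most $\exp(-n^c)$.

\section{The rank periodogram}

Throughout, $w$ is one of the kernels
\begin{align*}
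 w^\circ(x,y)&=\sqrt5\,\{1-6h(|x-y|)\},\\
 w^{\rm C}(x,y)&=\sqrt{45/2}\,\{2/3-|x-y|-h(x)-h(y)\},\\
 w^{\rm LK}(x,y)&=12(x-1/2)(y-1/2).
\end{align*}
Each is symmetric, is nonzero almost everywhere, is a polynomial plus a multiple of $|x-y|$, and satisfies
\begin{equation}\label{eq:kernel}
 \int_0^1w(x,y)\,dy=0\quad(0\le x\le1),\qquad \int_0^1\!\!\int_0^1w^2=1.
\end{equation}

\begin{definition}[Rank periodogram]
Put
\[
 W_n(\omega)=\frac1{\sqrt n}\sum_{\{i,j\}\in\mathcal E(\omega)}w(R_i/n,R_j/n),
 \qquad M_n=\max_{a\le\omega\le b}W_n(\omega),
\]
where the finitely many frequencies at which two phases coincide are omitted.
\end{definition}

For $w^\circ$ we have $W_n=\sqrt{5/n}\,\{(n+1)\xi_n^\circ-1\}$. Every index lies on exactly two edges, so terms of the kernel that involve only one argument contribute a constant. Hence for $w^{\rm C}$ and $w^{\rm LK}$ the statistic is a decreasing affine function of $\sum|R_i-R_j|$ and of $\sum(R_i-R_j)^2$, respectively. These are Chatterjee's sum and the Lafler--Kinman sum of ranks, taken around the phase circle.

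For a probability measure $K$ on $[0,1]$, let
\[
 H_K(x)=K([0,x])-x,\qquad \bar H_K=\int_0^1H_K,\qquad D(K)=\sup_x|H_K(x)|.
\]
Put $e(K)=12\int(H_K-\bar H_K)^2$ if $w=w^\circ$, and $e(K)=6\int H_K^2$ otherwise. Let $K_i$ be the conditional law of $U_i$ given the phase $\omega T_i\bmod1$, and define
\[
 \xi(\omega)=\E\,e(K_1).
\]
For $w^\circ$ this is the circular coefficient $\xi^\circ(\omega T\bmod1\to Y)$, by Parseval's identity and \cite[Theorem 2.4]{majumdar2026}. For the other two kernels it is Chatterjee's population coefficient.

Fix $B\ge1$ and $\epsilon>0$. Our assumptions are the following.
\begin{enumerate}[label=(A\arabic*),leftmargin=3.2em]
\item The pairs $(T_i,Y_i)$, $i\le n$, are iid, $T_i$ has a density on $[0,1]$ bounded by $B$, and $Y_i$ is non-atomic.
\item $1\le a\le b/2$, $b\ge n^\epsilon$, and $\log b\le n^{o(1)}$.
\item $\xi(\omega)\le n^{-1/2-\epsilon}$ for every $\omega\in[a,b]$.
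\end{enumerate}
The density need not be smooth or positive, so it may have nightly or seasonal gaps. Assumption (A3) is the null hypothesis. It holds trivially when $Y$ is independent of $T$.

In Sections 2--4 we assume (A1) and (A2), and all frequencies lie in $[a,b]$. Two results are also needed for \emph{fixed cycles}, meaning that the edge sets are deterministic cycles through $1,\ldots,n$ and the responses are iid and non-atomic. In that setting $K_i=\lambda$.

Define
\begin{equation}\label{eq:L}
 \psi(x,x')=\frac12\int_0^1\{w(x,y)-w(x',y)\}^2dy,\quad
 \gamma=\E\big[|T_1-T_2|\,\psi(U_1,U_2)\big],\quad L=n(b-a)\gamma.
\end{equation}
For $w^\circ$ one finds $\psi=30h(|x-x'|)^2$, and for $w^{\rm LK}$ one finds $\psi=6(x-x')^2$. The variable $\psi(U_1,U_2)$ is bounded, has mean one, is almost surely positive, and has a law that does not depend on $n$. Since $\P(|T_1-T_2|\le x)\le2Bx$, it follows that $c\le\gamma\le C$.

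We work mostly with the version of the statistic based on population ranks,
\[
 X(\omega)=\frac1{\sqrt n}\sum_{\{i,j\}\in\mathcal E(\omega)}w(U_i,U_j).
\]
We call $U_i$ the \emph{mark} of point $i$. Inserting point $i$ between neighbors $j$ and $k$ changes $\sqrt nX$ by the bounded amount
\begin{equation}\label{eq:insert}
 w(U_j,U_i)+w(U_i,U_k)-w(U_j,U_k).
\end{equation}
If the marks are independent of the phases, then \eqref{eq:kernel} gives $\E X=0$ and $\Var X=1$.

\begin{lemma}[Mean and discrepancy]\label{lem:mean}
We have $\E D(K_1)\le C\xi(\omega)^{1/3}$ and $|\E X(\omega)|\le C\sqrt n\,\xi(\omega)$.
\end{lemma}

\begin{proof}
The first bound is a form of LeVeque's inequality \cite{leveque1965}. Extend $H_K$ periodically, so that $H_K(x)+x$ is nondecreasing. If $|H_K-\bar H_K|\ge d$ at some point, then $|H_K-\bar H_K|\ge d/2$ on an adjoining arc of length $d/2$. Since $H_K(1)=0$, this applies to every $d<D(K)/2$. Thus $D(K)^3\le Ce(K)$, and Jensen's inequality gives the bound.

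By \eqref{eq:kernel} and integration by parts, $\iint w\,dK\,dK'$ equals
\[
 12\sqrt5\int(H_K-\bar H_K)(H_{K'}-\bar H_{K'}),\qquad
 3\sqrt{10}\int H_KH_{K'},\qquad 12\bar H_K\bar H_{K'}
\]
for the three kernels. In each case its absolute value is at most $C\{e(K)+e(K')\}$. Given the phases, the marks are independent with laws $K_i$. Summing over the edges gives $|\E X|\le Cn^{-1/2}\sum_i\E e(K_i)$.
\end{proof}

\begin{lemma}[Replacing sample ranks]\label{lem:rank}
If $\xi(\omega)\le n^{-1/3}$, then $|W_n(\omega)-X(\omega)|\le n^{-c}$ with overwhelming probability. The same holds for a fixed cycle.
\end{lemma}

\begin{proof}
Let $\hat F$ be the empirical distribution function of the marks, so that $R_i/n=\hat F(U_i)$. Put $\delta=n^{-49/100}$, and divide $[0,1]$ into $m=\lceil n^{1/15}\rceil$ equal cells. Apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\Z$. With overwhelming probability, $\hat F(x)-x$ is bounded in absolute value by $\delta$ and oscillates by at most $\delta/\sqrt m$ on each cell.

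On this event $\hat F$ is uniformly within $2\delta/\sqrt m$ of a map $g$ that translates each cell by an element of $n^{-1}\Z\cap[-\delta,\delta]$. There are at most $n^m$ such maps. Replacing $\hat F$ by $g$ changes $W_n$ by at most $C\delta\sqrt{n/m}\le n^{-c}$.

Fix one such $g$ and put $\chi(x,y)=w(g(x),g(y))-w(x,y)$. Then $|\chi|\le C\delta$. Also, $\chi$ has variation at most $Cm\delta$ in either argument, because on each cell its polynomial part has derivative $O(\delta)$ and its remaining part is monotone. The image of $\lambda$ under $g$ is $\lambda+\nu$, where $\nu$ has total variation at most $2m\delta$ and is supported in $[-\delta,1+\delta]$. On this interval $\int_0^1w(x,y)\,dy=O(\delta)$. Hence
\[
 \iint\chi\,d\lambda\,d\lambda=2\iint w\,d\nu\,d\lambda+\iint w\,d\nu\,d\nu=O(m^2\delta^2).
\]
Integration by parts in one argument at a time now gives
\[
 \Big|\iint\chi\,dK_i\,dK_j\Big|\le Cm^2\delta^2+Cm\delta\{D(K_i)+D(K_j)\}.
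\]
By Lemma~\ref{lem:mean} and Hoeffding's inequality, $\sum_iD(K_i)\le Cn^{8/9}$ with overwhelming probability. The conditional mean of $n^{-1/2}\sum_{\mathcal E(\omega)}\chi(U_i,U_j)$ given the phases is then at most
\[
 C\sqrt n\,m^2\delta^2+Cm\delta n^{7/18}\le n^{-c}
\]
in absolute value. By McDiarmid's inequality, this sum differs from its conditional mean by more than $n^{-1/4}$ with probability at most $2\exp(-cn^{12/25})$. A union bound over $g$ completes the proof.
\end{proof}

\begin{lemma}[Perturbing the sample]\label{lem:perturb}
Let $(\Theta_i,U_i,\Theta_i^*,U_i^*)$ be iid, where the phase $\Theta_i$ has density at most $2B$, the phase $\Theta_i^*$ is non-atomic, and the marks lie in $[0,1]$. Let $X$ and $X^*$ be the statistics of the two samples. If
\[
 \E|U_1-U_1^*|\le\delta,\qquad \P(\|\Theta_1-\Theta_1^*\|>\delta/n)\le\delta,
\]
then $\Var(X-X^*)\le C\delta$.
\end{lemma}

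\begin{proof}
Let $I$ and $I^*$ be the insertion costs \eqref{eq:insert} of point $1$ in the two samples. The Efron--Stein inequality gives $\Var(X-X^*)\le\E(I-I^*)^2\le C\E|I-I^*|$. The successor map is a permutation. By exchangeability, any quantity attached symmetrically to the points therefore has the same mean at the successor of $1$ as at $1$. The same is true for predecessors. So the event that point $1$ has the same successor and predecessor in both samples contributes at most $C\delta$.

Suppose that its successors are $j$ and $k\ne j$. Except with probability $3\delta$, none of $1,j,k$ moves by more than $\delta/n$ between the samples. These three points have opposite cyclic orders in the two samples, so two of them must be within $2\delta/n$ in the first sample. Thus $1$ or $j$ has another point within $2\delta/n$, which has probability at most $16B\delta$. Predecessors are treated in the same way.
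\end{proof}

For $\omega\ge1$ the phase has density at most $2B$. The lemma therefore gives
\begin{equation}\label{eq:modulus}
 \Var\{X(\omega)-X(\omega')\}\le Cn|\omega-\omega'|.
\end{equation}
We may also represent $U_i$ as the quantile of $K_i$ at a uniform level $U_i^*$ independent of the phase. Then $|U_i-U_i^*|\le D(K_i)$, and Lemmas \ref{lem:mean} and \ref{lem:perturb} give
\begin{equation}\label{eq:variance}
 \Var X(\omega)=1+O(n^{-c})\qquad\text{if }\xi(\omega)\le n^{-1/3}.
\end{equation}

\section{Gaussian approximation}

The next proof combines the resampling identity of Chatterjee \cite{chatterjee2008} with interpolation of a smoothed maximum, as in Chernozhukov, Chetverikov and Kato \cite{cck2013}. We use a test function whose derivatives are bounded by multiples of the function itself. This is what makes the error relative.

\begin{proposition}\label{prop:gauss}
Let $\mathcal F$ be a deterministic finite set of frequencies, or of fixed cycles, with $\log|\mathcal F|\le n^{o(1)}$. Let $\bar X=(X(\omega)-\E X(\omega))_{\omega\in\mathcal F}$, and let $G$ be a centered Gaussian vector with the same covariance $\Sigma$. Then, for every real $v$,
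\[
 \P(\max\bar X>v)\le(1+n^{-c})\,\P(\max G>v-n^{-c})+e^{-n^c},
\]
and the same holds with $\bar X$ and $G$ exchanged.
\end{proposition}

\begin{proof}
Let $Z=(Z_1,\ldots,Z_n)$ be the observations and let $Z'$ be an independent copy. Form $Z^j$ by replacing $Z_j$ by $Z_j'$, and form $Z^{[j]}$ by replacing the first $j$ observations. For bounded $f$ and $g$,
\begin{equation}\label{eq:cov}
 \Cov\{f(Z),g(Z)\}=\frac12\sum_{j=1}^n\E\big[\{f(Z^{[j-1]})-f(Z^{[j]})\}\{g(Z)-g(Z^j)\}\big].
\end{equation}
This follows by telescoping $f(Z)-f(Z')$ and exchanging $Z_j$ with $Z_j'$ in the $j$th term. Let $\Gamma_{\omega\omega'}$ be the right side of \eqref{eq:cov} without the expectation, for $f=X(\omega)$ and $g=X(\omega')$. By \eqref{eq:insert} each of its terms is $O(1/n)$. Moreover $\E\Gamma=\Sigma$.

We first show that $\Gamma_{\omega\omega'}$ is concentrated. Its $j$th term is determined by $Z_j$, $Z_j'$ and their neighbors among the other points of $Z^{[j]}$ at frequency $\omega$, and among the other points of $Z$ at frequency $\omega'$. Resampling $(Z_k,Z_k')$ can change this term only if $k=j$, or if index $k$ supplies such a neighbor before or after the resampling. For fixed cycles this leaves $O(1)$ values of $j$.

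For random times, divide each of the two phase circles into $\lfloor n^{9/10}\rfloor$ arcs of equal probability. Except with probability $\exp(-cn^{1/10})$, every arc contains at most $4n^{1/10}$ of the $2n$ points, and at least two points of every sample $Z^{[j]}$. Neighbors then lie in equal or adjacent arcs. If this holds both before and after the resampling, at most $Cn^{1/10}$ terms change.

Take $q=n^{1/20}$. In either setting, the martingale differences of $\Gamma_{\omega\omega'}$ with respect to the pairs $(Z_k,Z_k')$ have $L^q$ norm at most $Cn^{-9/10}$. Burkholder's inequality gives
\[
 \|\Gamma_{\omega\omega'}-\Sigma_{\omega\omega'}\|_q\le Cq\sqrt n\,n^{-9/10}=Cn^{-7/20}.
\]
By Markov's inequality and a union bound, $\max_{\omega,\omega'}|\Gamma_{\omega\omega'}-\Sigma_{\omega\omega'}|\le n^{-1/4}$ with overwhelming probability.

Now put $\kappa=n^{1/20}$ and, for $x\in\mathbb R^{\mathcal F}$,
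\[
 \pi_\omega(x)=\frac{e^{\kappa(x_\omega-v)}}{1+\sum_{\omega'}e^{\kappa(x_{\omega'}-v)}},\qquad
 F(x)=\sum_\omega\pi_\omega(x)\in(0,1).
\]
Since $\partial_{\omega'}\pi_\omega=\kappa\pi_\omega(\mathbf 1\{\omega=\omega'\}-\pi_{\omega'})$, the absolute values of all partial derivatives of $F$ of order $k\le3$ sum to at most $C\kappa^kF$. In particular, $F$ changes by a bounded factor when every coordinate moves by $O(n^{-1/2})$.

Take $G$ independent of $(Z,Z')$, and put $X_t=\sqrt t\,\bar X+\sqrt{1-t}\,G$ and $m(t)=\E F(X_t)$. For $0<t<1$,
\[
 m'(t)=\frac12\sum_\omega\E\Big[\partial_\omega F(X_t)\Big(\frac{\bar X_\omega}{\sqrt t}-\frac{G_\omega}{\sqrt{1-t}}\Big)\Big].
\]
Use Gaussian integration by parts for the terms with $G_\omega$. For the others, condition on $G$, apply \eqref{eq:cov} with $f=\bar X_\omega$ and $g=\partial_\omega F(X_t)$, and expand $g(Z)-g(Z^j)$ to first order with integral remainder. The result is
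\[
 m'(t)=\frac12\sum_{\omega,\omega'}\E\big[\partial_\omega\partial_{\omega'}F(X_t)\,(\Gamma_{\omega\omega'}-\Sigma_{\omega\omega'})\big]
 +O\big(\kappa^3n^{-1/2}m(t)\big).
\]
Since $\Gamma$ is bounded and concentrated, $|m'(t)|\le n^{-c}m(t)+e^{-n^c}$. By Gronwall's inequality, each of $m(0)$ and $m(1)$ is at most $1+n^{-c}$ times the other, plus $e^{-n^c}$.

Finally, $F(x)\ge1-\exp(-n^{1/40})$ if $\max x>v+n^{-1/40}$, and $F(x)\le|\mathcal F|\exp(-n^{1/40})$ if $\max x\le v-n^{-1/40}$. As $v$ is arbitrary, both inequalities follow.
\end{proof}

\section{Covariance across frequencies}

Let $\rho(\omega,\omega')$ be the correlation of $X(\omega)$ and $X(\omega')$. We first show that at most frequencies the phase is nearly independent of the coarse values of time and response. We then estimate $\rho$ at such frequencies.

Put $J=\lceil n^{\epsilon/10}\rceil$ and $Q=\lceil12B\rceil!$. Divide $[0,1]^2$ into $J^2$ equal squares, and let $S$ be the square containing $(T,U)$. Call $\omega$ \emph{good} if $\omega\ge\sqrt b$ and the law of $(\omega T/Q\bmod1,S)$ is within total variation distance $1/J$ of $\lambda\otimes\operatorname{law}(S)$.

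\begin{lemma}[Most frequencies are good]\label{lem:good}
The frequencies in $[a,b]$ that are not good have Lebesgue measure at most $C\sqrt b$.
\end{lemma}

\begin{proof}
Let $f_s$ be the density of the measure $\P(T\in\cdot\,,S=s)$, and let $\hat f_s$ be its Fourier transform. Then $\sum_s\int f_s^2\le B$. Put $\nu=\omega/Q$. By Cauchy--Schwarz and Parseval, the squared distance in the definition is at most
\[
 J^2\sum_s\sum_{j\ne0}|\hat f_s(j\nu)|^2.
\]
For every $x>0$,
\[
 \int_x^{2x}\sum_{j\ne0}|\hat f_s(j\nu)|^2d\nu
 =\int_{\mathbb R}|\hat f_s(y)|^2\sum_{|y|/(2x)\le j\le|y|/x}\frac1j\,dy\le2\int f_s^2.
\]
So the distance exceeds $1/J$ on a set of measure at most $CJ^4$ in each dyadic range. The total is at most $CJ^4\log b\le C\sqrt b$.
\end{proof}

At a good frequency we enlarge the observations, independently of each other, to obtain an \emph{ideal sample}. By maximal coupling given $S_i$, there is a uniform $\Xi_i$, independent of $S_i$, that equals $\omega T_i/Q\bmod1$ with probability at least $1-1/J$. If they are equal we say that point $i$ is \emph{matched}. Put $\Theta_i^*=Q\Xi_i\bmod1$. Using fresh randomness, draw $(V_i,U_i^*)$ uniformly from the square $S_i$.

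Then $\Theta_i^*$ and $U_i^*$ are uniform, and $\Theta_i^*$ is independent of $(V_i,U_i^*)$. For $0\le s\le1$, let $X^*(s)$ be the statistic with phases $\Theta_i^*+sV_i/n$ and marks $U_i^*$. For each fixed $s$ these phases are again uniform and independent of the pairs $(V_i,U_i^*)$. Thus $X^*(s)$ has mean zero and variance one, and Lemma~\ref{lem:perturb} gives
\begin{equation}\label{eq:ideal}
 \Var\{X(\omega+s/n)-X^*(s)\}\le C/J.
\end{equation}
Correlations may therefore be computed in the ideal sample, with error $O(n^{-c})$.

\begin{lemma}[Nearby frequencies]\label{lem:local}
If $\omega$ is good and $0\le s\le1$, then
\[
 \rho(\omega,\omega+s/n)=1-\gamma s+O(s^2+n^{-c}).
\]
\end{lemma}

\begin{proof}
Regard the points as particles moving around the circle with velocities $V_i/n$. Let $A_{ij}$ be the event that $i$ overtakes $j$ by time $s$. Given the velocities and marks, it has probability $s(V_i-V_j)_+/n$. Almost surely no two meetings are simultaneous.

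At a meeting the order $m,i,j,m'$ becomes $m,j,i,m'$, where $m$ and $m'$ are the outer neighbors. The statistic $\sqrt nX^*$ jumps by
\[
 \zeta_{ij}=\chi(U_m^*)-\chi(U_{m'}^*),\qquad \chi(x)=w(x,U_j^*)-w(x,U_i^*).
\]
Hence $\sqrt n\{X^*(s)-X^*(0)\}=\sum_{i\ne j}\mathbf 1_{A_{ij}}\zeta_{ij}$. We expand the expected square of this sum.

Particles $i$ and $j$ determine the time and place of their meeting. Given these particles, $U_m^*$ and $U_{m'}^*$ are therefore independent and uniform, and $\zeta_{ij}^2$ has mean $4\psi(U_i^*,U_j^*)$. The diagonal terms contribute
\[
 2(n-1)s\,\E\big[|V_1-V_2|\,\psi(U_1^*,U_2^*)\big]=2(n-1)s\{\gamma+O(1/J)\}.
\]
Two different pairs both meet with probability at most $(s/n)^2$. The $O(n^3)$ terms whose pairs share one index thus contribute $O(ns^2)$.

Now let $i,j,k,l$ be distinct, and condition on these four particles, with $A_{ij}\cap A_{kl}$ occurring. Let $x,x'$ be the two meeting places, put $d=\|x-x'\|$, and suppose $d\ge20/n$. At the time when $i$ meets $j$, the other particles have iid uniform positions, independent of their velocities and marks. Except with probability $4(1-d/8)^{n-4}$, they occupy all four arcs $x\pm[d/8,d/4]$ and $x'\pm[d/8,d/4]$.

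Condition on such positions. No particle moves by more than $1/n$. Hence $m$ and $m'$ are within $d/4$ of $x$ and differ from $k$ and $l$. Whatever their velocities, they are not the outer neighbors at the meeting of $k$ and $l$. Integrating over their velocities and marks leaves $\zeta_{kl}$ unchanged and gives $\zeta_{ij}$ mean zero.

The conditional mean of $\zeta_{ij}\zeta_{kl}$ given the four particles is therefore $O(e^{-cnd})$, and this bound is trivial when $d<20/n$. Given only $A_{ij}\cap A_{kl}$, the difference $x-x'$ is uniform, so the bound averages to $O(1/n)$. These $O(n^4)$ terms contribute $O(ns^2)$ as well. Thus
\[
 \Var\{X^*(s)-X^*(0)\}=2\gamma s+O(s^2+n^{-c}),
\]
and \eqref{eq:ideal} proves the lemma.
\end{proof}

In the rest of this section $\omega'<\omega$ are both good. Put $\Delta=T_1-T_2$ and
\[
 \mathcal K(y)=\{k\in\Z:|k|\le2\omega,\ \|k\omega'/\omega\|\le y/n\}.
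\]
The following is a standard lattice argument.

\begin{lemma}[Resonances]\label{lem:lattice}
Let $0<y\le n^{o(1)}$ and $1\le m\le n^{o(1)}$. If $|\mathcal K(y)|>\omega/m$, then there are integers $1\le p\le q\le6m$ such that $\mathcal K(y)\subset q\Z$ and $|q\omega'-p\omega|\le3my/n$.
\end{lemma}

\begin{proof}
The elements of $\mathcal K(y)$ correspond bijectively to the lattice points $(k,l)$ in the parallelogram $|k|\le2\omega$, $|k\omega'/\omega-l|\le y/n$, whose area is $8\omega y/n$. If these points were not collinear, Pick's theorem would bound their number by $16\omega y/n+2$. This is less than $\omega/m$, because $\omega\ge n^{\epsilon/2}$.

The points are therefore $j(q,p)$ for $|j|\le j_0$, where $q\ge1$ and $j_0>\omega/(3m)$. Taking $j=j_0$ bounds $q$ and $|q\omega'-p\omega|$ as claimed. The latter is less than one, which forces $1\le p\le q$.
\end{proof}

Construct the ideal samples at $\omega$ and $\omega'$ with the same marks $U_i^*$. Write $X^*$ and $X'^*$ for their statistics at $s=0$, and $\mathcal E^*$ and $\mathcal E'^*$ for their cycles. From now on, matched means matched at both frequencies.

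\begin{lemma}[Nonresonant frequencies]\label{lem:far}
Let $1\le\ell\le n^{o(1)}$. Then $|\rho(\omega,\omega')|\le C/\ell$, unless $|q\omega'-p\omega|\le6\ell^3/n$ for some integers $1\le p\le q\le6\ell^2$.
\end{lemma}

\begin{proof}
Put $\eta_{ij}=w(U_i^*,U_j^*)\mathbf 1\{\{i,j\}\in\mathcal E^*\}$. Since $U_i^*$ is uniform and independent of $\Theta_i^*$, the variable $\eta_{ij}$ is orthogonal to every function that does not involve observation $i$. The same holds for $j$. Using subscripts for deleted points,
\[
 \E[\eta_{ij}X'^*]=\E\big[\eta_{ij}(X'^*-X'^*_{-i}-X'^*_{-j}+X'^*_{-ij})\big].
\]
By \eqref{eq:insert}, the second difference is $O(n^{-1/2})$, and it vanishes unless $\{i,j\}\in\mathcal E'^*$. Summing over pairs gives
\[
 |\E X^*X'^*|\le Cn^{-1}\E|\mathcal E^*\cap\mathcal E'^*|.
\]

The expected number of edges of $\mathcal E^*$ with an unmatched endpoint is at most $4n/J$. Each cycle has at most $n/\ell$ gaps longer than $\ell/n$. Hence
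\[
 |\rho(\omega,\omega')|\le C/\ell+Cn\,\P\big(\|\omega\Delta\|\le\ell/n,\ \|\omega'\Delta\|\le\ell/n\big).
\]
On the last event, $\omega\Delta$ is within $\ell/n$ of $\mathcal K(2\ell)$. Since $\Delta$ has density at most $B$, the probability is at most $2B\ell|\mathcal K(2\ell)|/(n\omega)$. Apply Lemma~\ref{lem:lattice} with $y=2\ell$ and $m=\ell^2$.
\end{proof}

\begin{lemma}[Separation]\label{lem:separate}
For every $\sigma\in(0,1]$ there is $c_\sigma>0$ such that $|\rho(\omega,\omega')|\le1-c_\sigma$ whenever $n(\omega-\omega')\ge\sigma$.
\end{lemma}

\begin{proof}
Let $d$ and $d'$ be the distances between the ideal phases of points $1$ and $2$ at the two frequencies. Put $g(t)=(1-t)^{n-2}+t^{n-2}$, which decreases on $[0,1/2]$. The conditional mean of $X^*$ given one enlarged observation is zero. Given observations $1$ and $2$, it is $n^{-1/2}w(U_1^*,U_2^*)g(d)$. The corresponding statements hold for $X'^*$. The conditional means given different pairs are thus orthogonal, and Bessel's inequality yields, for either sign,
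\begin{equation}\label{eq:bessel}
 \Var(X^*\pm X'^*)\ge\frac{n-1}2\,\E\big[w(U_1^*,U_2^*)^2\{g(d)-g(d')\}^2\big].
\end{equation}

Put $x=\sigma/(20B)$ and $A=\{d\le x/n,\ d'>2x/n\}$. We claim that $\P(A)\ge cx/n$. The event $A$ occurs if both points are matched and $\omega\Delta$ is within $x/n$ of an integer outside $\mathcal K(3x)$. Also, any event defined by $\Xi_1-\Xi_2\bmod 1$ is independent of each single observation. Given such an event, both points are matched with probability at least $1-4/J$.

Suppose first that $|\mathcal K(3x)|\le\omega/(2B)$. Then $\omega\Delta$ is within $x/n$ of $\mathcal K(3x)$ with probability at most $x/n$, whereas $\P(d\le x/n)=2x/n$. Hence $\P(A)\ge(1-8/J)x/n$.

Otherwise Lemma~\ref{lem:lattice} gives $1\le p\le q\le12B$ with $\mathcal K(3x)\subset q\Z$ and $|q\omega'-p\omega|\le18Bx/n<\sigma/n$. The hypothesis rules out $q=1$. Since $q$ divides $Q$, the event
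\[
 \big\|(Q/q)(\Xi_1-\Xi_2)-1/q\big\|\le x/(nq)
\]
has probability $2x/(nq)$. If it occurs and both points are matched, then $\omega\Delta$ is within $x/n$ of an integer congruent to $1$ modulo $q$. This proves the claim.

On $A$ we have $g(d)-g(d')\ge g(x/n)-g(2x/n)$, which tends to $e^{-x}-e^{-2x}>0$. The marks are independent of $d$, and $w\ne0$ almost everywhere. So for a sufficiently small constant $c'$,
\[
 \P\big(d\le x/n,\ |w(U_1^*,U_2^*)|\le c'\big)\le\P(A)/2.
\]
The right side of \eqref{eq:bessel} is therefore bounded below by a positive constant. Its left side is $2\pm2\rho(\omega,\omega')+O(n^{-c})$.
\end{proof}

\section{Null distribution of the highest peak}

We use two classical results, in the form given by Leadbetter, Lindgren and Rootz\'en \cite[Theorems 4.2.1 and 12.2.9]{llr1983}.

\begin{theorem}[Slepian--Berman comparison and Pickands' asymptotics]\label{thm:classical}
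\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Let $G^1,G^0$ be centered Gaussian vectors with unit variances and correlations $\rho^1_{ij},\rho^0_{ij}$. Put $r_{ij}=\max(|\rho^1_{ij}|,|\rho^0_{ij}|)$. Then
\[
 \P(\max G^1\le v)-\P(\max G^0\le v)\le\frac1{2\pi}\sum_{i<j:\,\rho^1_{ij}>\rho^0_{ij}}
 \frac{\rho^1_{ij}-\rho^0_{ij}}{\sqrt{1-r_{ij}^2}}\,e^{-v^2/(1+r_{ij})}.
\]
\item Let $O$ be a continuous centered stationary Gaussian process whose covariance is less than one at nonzero lags and equals $1-\beta|s|+o(|s|)$ near zero, where $\beta>0$. For fixed $\tau>0$,
\[
 \P\Big(\max_{[0,\tau]}O>v\Big)\sim\beta\tau v\varphi(v)\qquad(v\to\infty).
\]
\end{enumerate}
\end{theorem}

\subsection{Random schedules}

\begin{theorem}[False alarm law]\label{thm:main}
Assume (A1)--(A3), and define $L$ by \eqref{eq:L}. For every sequence $u=u_n$ with $1\le u\le n^{o(1)}$,
\[
 \frac{\P(M_n>u)}{1-\exp\{-Lu\varphi(u)\}}\longrightarrow1.
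\]
In particular, for every real $x$,
\[
 \P\Big(\tfrac12M_n^2-\log L-\tfrac12\log\log L+\tfrac12\log\pi\le x\Big)\longrightarrow\exp(-e^{-x}).
\]
\end{theorem}

\begin{proof}
Put $\Lambda=Lu\varphi(u)$. Passing to subsequences, we may assume that $\gamma\to\gamma_0>0$ and that $\Lambda$ is either bounded or tends to infinity. The second case follows from the first by raising $u$ until $\Lambda$ equals an arbitrarily large constant. The raised level is still at most $n^{o(1)}$, by (A2).

Suppose then that $\Lambda$ is bounded. It follows that $nb\le Ce^{u^2/2}$, that $u\to\infty$, and that $e^{-u^2}=o(\Lambda)$. We must show that $\P(M_n>u)=1-e^{-\Lambda}+o(\Lambda)$.

\emph{Reduction to a Gaussian vector.} Let $\mathcal G$ be the part in $[a,b]$ of a lattice with spacing $u^{-10}/n$. By Lemma~\ref{lem:good} and averaging over translates, we may choose it so that at most $Cnu^{10}\sqrt b$ of its points are not good. Let $\mathcal F\supset\mathcal G$ be a deterministic subset of $[a,b]$ that contains $a$ and $b$, has gaps shorter than $e^{-u^3}$, and satisfies $\log|\mathcal F|=O(u^3)$.

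The cycle changes only at the crossing frequencies $k/|T_i-T_j|$, where $1\le k\le b$. Crossings of the same pair are at least one apart. For a given $\omega\ge1$, and conditionally on all times other than $T_i$, the crossing $k/|T_i-T_j|$ is within $e^{-u^3}$ of $\omega$ with probability at most $Cbe^{-u^3}$. So, except with probability $Cn^4b^3e^{-u^3}=O(e^{-u^2})$, the crossings in the band are more than $e^{-u^3}$ from each other and from $a$ and $b$. On that event $M_n=\max_{\mathcal F}W_n$.

By Lemmas \ref{lem:mean} and \ref{lem:rank} and assumption (A3), $\max_{\mathcal F}|W_n-\bar X|\le n^{-c}$ with overwhelming probability. Proposition~\ref{prop:gauss} allows us to replace $\bar X$ by $G$. By \eqref{eq:modulus} and the Gaussian tail bound, $\max_{\mathcal F}G\le\max_{\mathcal G}G+u^{-2}$ except with probability $|\mathcal F|e^{-cu^6}$. By \eqref{eq:variance}, standardizing the coordinates shifts the level by $O(un^{-c})$.

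These steps shift the level by $O(u^{-2})$ in total. They change probabilities by a factor $1+o(1)$ and an additive term $O(e^{-u^2})$. It remains to prove, for $G$ with unit variances and correlations $\rho$, and for $v=u+O(u^{-2})$, that
\begin{equation}\label{eq:target}
 \P\big(\max_{\mathcal G}G>v\big)=1-e^{-\Lambda}+o(\Lambda).
\end{equation}
Note that $v\varphi(v)\sim u\varphi(u)$ and
\begin{equation}\label{eq:count}
 |\mathcal G|\,e^{-v^2/2}\le Cu^9\Lambda.
\end{equation}

\emph{One block.} Fix a small $\tau>0$ and cut the band into blocks of length $\tau/n$. Discard the incomplete last block and every block containing a point of $\mathcal G$ that is not good. At most $Cnu^{20}\sqrt b$ points are discarded. The chance that $G$ exceeds $v$ at one of them is at most $Cu^{20}b^{-1/2}\Lambda=o(\Lambda)$. There remain $(1+o(1))n(b-a)/\tau$ blocks. Split each into a final margin of length $\tau^2/n$ and the remaining core.

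Two grid points of one block are at distance $s/n$, where $u^{-10}\le s\le\tau$. Since $n^{-c}=o(u^{-10})$, Lemma~\ref{lem:local} gives
\[
 e^{-\gamma_0(1+C\tau)s}\le\rho\le e^{-\gamma_0(1-C\tau)s},
\]
with $C$ independent of $\tau$. By Theorem~\ref{thm:classical}(a), the exceedance probability of a core or margin lies between those of two Ornstein--Uhlenbeck processes on the same grid. For these processes, the grid maximum is within $u^{-2}$ of the continuous maximum except with probability $O(e^{-cu^6})$. Theorem~\ref{thm:classical}(b) now shows that, uniformly over the blocks, a core has exceedance probability
\[
 \{1+O(\tau)+o(1)\}\,\gamma\tau u\varphi(u),
\]
and a margin has exceedance probability $O(\tau^2)u\varphi(u)$. All margins together contribute $O(\tau\Lambda)$. If the cores were independent, the chance of an exceedance in some core would be $1-e^{-\Lambda}+O(\tau\Lambda)+o(\Lambda)$.

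\emph{Different blocks.} Compare $G$ with the vector having independent cores, using Theorem~\ref{thm:classical}(a) in both directions. Points of different cores are at least $\tau^2/n$ apart. By Lemma~\ref{lem:separate} they have $|\rho|\le1-c_\sigma$, where $\sigma=\tau^2$. The error is thus at most a constant, depending on $\tau$, times
\[
 \sum|\rho|\,e^{-v^2/(1+|\rho|)},
\]
where the sum is over pairs from different cores.

Apply Lemma~\ref{lem:far} with $\ell=u^{20}$. By \eqref{eq:count}, the pairs with $|\rho|\le Cu^{-20}$ contribute at most
\[
 C|\mathcal G|^2u^{-20}e^{-v^2}\le Cu^{-2}\Lambda^2=o(\Lambda).
\]
The remaining partners of any grid point lie in $O(\ell^4)$ intervals of length $O(\ell^3/n)$, so there are at most $Cu^{150}$ of them. These pairs contribute at most
\[
 C|\mathcal G|\,u^{150}e^{-v^2/(2-c_\sigma)}\le Cu^{159}e^{-c_\sigma v^2/4}\Lambda=o(\Lambda).
\]
Letting $n\to\infty$ and then $\tau\to0$ proves \eqref{eq:target}. The Gumbel limit follows by solving $Lu\varphi(u)=e^{-x}$.
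\end{proof}

The theorem holds for every sequence of laws satisfying (A1) and (A3), so the convergence is uniform over such laws. To use it, put $M=\max(M_n,1)$ and
\begin{equation}\label{eq:pvalue}
 \hat L=\frac{2(b-a)}n\sum_{i<j}|T_i-T_j|\,\psi(R_i/n,R_j/n),\qquad
 \hat p=1-\exp\{-\hat LM\varphi(M)\}.
\end{equation}

\begin{corollary}[Asymptotically exact $p$-values]\label{cor:p}
Assume (A1)--(A3). If $\limsup\alpha_n<1$ and $\log(1/\alpha_n)\le n^{o(1)}$, then $\P(\hat p\le\alpha_n)\sim\alpha_n$.
\end{corollary}

\begin{proof}
The function $\psi$ is bounded and Lipschitz. The Dvoretzky--Kiefer--Wolfowitz and McDiarmid inequalities therefore give $|\hat L/L-1|\le n^{-1/4}$ with overwhelming probability. On this event, $\{\hat p\le\alpha_n\}$ lies between the events $\{M_n>u_\pm\}$, where $u_\pm\ge1$ solve
\[
 Lu_\pm\varphi(u_\pm)=-(1\pm2n^{-1/4})\log(1-\alpha_n).
\]
By Theorem~\ref{thm:main}, both have probability asymptotic to $\alpha_n$.
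\end{proof}

\subsection{Arbitrary schedules}

For deterministic distinct times $t_1,\ldots,t_n$, let $N$ be the number of triples $(i,j,\omega)$ with $i<j$, $\omega\in[a,b]$ and $\omega(t_i-t_j)\in\Z$. Thus $N\le\sum_{i<j}\{(b-a)|t_i-t_j|+1\}$. The next result is an asymptotic counterpart of the Davies--Baluev bound.

\begin{theorem}[Bound for every schedule]\label{thm:fixed}
Let the responses be iid and non-atomic, and let $u\to\infty$ with $u\le n^{o(1)}$. Uniformly over all distinct times and all bands $0\le a<b<\infty$,
\[
 \P(M_n>u)\le(1+o(1))\Big(1+\frac{2N}n\Big)u\varphi(u).
\]
\end{theorem}

\begin{proof}
At a crossing frequency, each group of coincident phases reverses its order. Reversing a group of size $k$ takes $\binom k2$ adjacent transpositions. All cycles in the band therefore occur in a sequence $\mathcal E_0,\mathcal E_1,\ldots$ obtained by at most $N$ successive adjacent transpositions. Cover this sequence by at most $1+N/\lfloor n/2\rfloor$ runs, each with at most $n/2$ transpositions.

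A transposition changes two edges. By \eqref{eq:kernel}, the statistics $X$ of $\mathcal E_k$ and $\mathcal E_l$ have mean zero, variance one, and covariance
\[
 |\mathcal E_k\cap\mathcal E_l|/n\ge1-2|k-l|/n.
\]
Apply Lemma~\ref{lem:rank} and Proposition~\ref{prop:gauss} to one run. By Theorem~\ref{thm:classical}(a), the Gaussian maximum is stochastically bounded by the maximum over $[0,1]$ of the stationary process with covariance $(1-|s|)_+$. By part (b), the run has exceedance probability at most $(1+o(1))u\varphi(u)$, uniformly in its cycles. Summing over the runs proves the bound.
\end{proof}

\begin{remark}
The constant $2$ cannot be lowered. Under (A1) and (A2), with $Y$ independent of $T$, we have $\gamma=\E|T_1-T_2|$ and $2\E N/n\sim L$. By Theorem~\ref{thm:main}, the bound averaged over the times is an asymptotic equality whenever $Lu\varphi(u)\to0$.
\end{remark}

\section{Examples}

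In this section $T$ is uniform on $[0,1]$, and (A2) holds. Given that the phase is $\theta\in[0,1)$, the time is uniform on the points
\begin{equation}\label{eq:comb}
 t_k=(\theta+k)/\omega,\qquad 0\le k<m,
\end{equation}
where $|m-\omega|\le1$.

\begin{example}[Trends]
Assume (A1), and suppose that the functions $t\mapsto\P(U\le x\mid T=t)$ have uniformly bounded variation. The uniform law on \eqref{eq:comb} is within Kolmogorov distance $C/\omega$ of $\lambda$. Hence $D(K_1)\le C/\omega$ and $\xi(\omega)\le C/\omega^2$. So (A3) holds when $a\ge n^{1/4+\epsilon}$.

The trend does affect $L$. For $Y=T$ one finds $\gamma=3/7$ for $w^\circ$ and $\gamma=3/5$ for $w^{\rm LK}$, compared with $1/3$ under independence. The formula for independent data would understate small false alarm probabilities by the factors $9/7$ and $9/5$. The estimate $\hat L$ makes the correction automatically.
\end{example}

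A random background is handled by conditioning on its path, which makes the pairs iid. The next result concerns the damped random walk, a standard model of red noise \cite{vaughan2016}. Its time scale may be much shorter than the gaps between observations or much longer than the whole record.

\begin{proposition}[Red noise]
Fix $A\ge1$. Let $Y_i=\eta(T_i)+\varepsilon_i$, where $\eta$ is a continuous centered Gaussian process with covariance $\exp(-|s-t|/r_n)$ and $r_n\ge n^{-A}$. Let the $\varepsilon_i$ be iid centered normal with a fixed positive variance, and let the process, times and errors be independent. If $a\ge n^{1/2+2\epsilon}$ and $b\le n^A$, then
\[
 \P(\hat p\le\alpha_n)\sim\alpha_n\qquad\text{whenever }n^{-A}\le\alpha_n\le1/2.
\]
\end{proposition}

\begin{proof}
Let $F$ be the distribution function of $\varepsilon_1$. Given the path, we have $D(K_1)=\sup_y|Z(\omega,\theta,y)|$ at phase $\theta$, where
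\[
 Z=\int_0^1Z_x\,dx,\qquad
 Z_x=\frac1m\sum_{k=0}^{m-1}\big\{F(y-\eta(t_k))-F(y-\eta(t_k'))\big\},\qquad t_k'=\frac{k+x}m.
\]
Here $|t_k-t_k'|\le4/\omega$, and $\E Z_x=0$ by stationarity.

For these finitely many times, write $\eta(t)=\langle e_t,\zeta\rangle$ with $\zeta$ a standard Gaussian vector. The gradient of $Z_x$ in $\zeta$ is $m^{-1}\sum_kv_k$, where $v_k$ lies in the span of $e_{t_k}$ and $e_{t_k'}$. Since $F'$ and $F''$ are bounded,
\[
 |v_k|\le C\big(|\eta(t_k)-\eta(t_k')|+|e_{t_k}-e_{t_k'}|\big),
 \qquad\text{so}\qquad
 \big\||v_k|\big\|_q^2\le\frac{Cq}{1+r_n\omega}\quad(q\ge2).
\]
By the Markov property, linear combinations of values of $\eta$ from two intervals at distance $d$ have correlation at most $e^{-d/r_n}$ in absolute value. Therefore
\[
 |\langle v_k,v_l\rangle|\le e^{-(|k-l|-8)_+/(r_n\omega)}|v_k||v_l|,
 \qquad\text{so}\qquad
 \Big|\sum_kv_k\Big|^2\le C(1+r_n\omega)\sum_k|v_k|^2.
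\]
The Maurey--Pisier inequality $\|f-\E f\|_q\le C\sqrt q\,\||\nabla f|\|_q$ for functions of a standard Gaussian vector \cite{pisier1986} now gives $\|Z\|_q\le Cq/\sqrt\omega$. Taking $q=\log^2n$, we get $|Z|\le C\log^2n/\sqrt a$ except with probability $e^{-\log^2n}$.

With overwhelming probability, $\sup|\eta|\le n/2$, and $\eta$ oscillates by at most $1/n$ on every interval of length $n^{-A-3}$. On this event $|Z|\le1/n$ for $|y|>n$. Also, moving $(\omega,\theta,y)$ by $n^{-A-4}$ changes $Z$ by $O(1/n+1/a)$, where the second term allows for a change in $m$. A union bound over a net of polynomial size gives
\[
 \sup_{[a,b]}\xi(\omega)\le12\sup Z^2\le C(\log^4n/a+n^{-2})
\]
outside a set of paths of probability $e^{-c\log^2n}=o(\alpha_n)$. The other paths satisfy (A3), with $\epsilon$ decreased if necessary, and Corollary~\ref{cor:p} applies uniformly to them.
\end{proof}

\begin{example}[Periodic dependence of any shape]
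Take $w=w^\circ$ and $\omega_0\in[a,b]$ with $\omega_0\to\infty$. Let $Y$ given $T$ have law $K(\omega_0T\bmod1,\cdot)$. Here $K$ is a fixed probability kernel that has a non-atomic average and is not almost everywhere constant.

The phase at $\omega_0$ is within total variation distance $1/\omega_0$ of uniform. By changing $o_P(n)$ observations we therefore obtain an iid sample from a fixed dependent law. Each change alters $\xi_n^\circ$ by $O(1/n)$. By \cite[Theorems 2.4 and 4.5]{majumdar2026}, the coefficient at $\omega_0$ tends in probability to a positive limit. Hence $M_n\ge c\sqrt n$ and $\hat p\le e^{-cn}$, with probability tending to one.
\end{example}

\begin{example}[The exponent in (A3)]
Take $w=w^\circ$ and an integer $\omega_0\in[a,b]$. Let $Y$ have conditional density $1+\beta_n\cos2\pi(y-\omega_0T)$ on $[0,1)$, where $\beta_n^2=n^{-1/2+\delta}$ and $0<\delta\le1/6$. By Jensen's inequality,
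\[
 \xi(\omega)\le\xi(\omega_0)=3\beta_n^2/(2\pi^2)\le n^{-1/2+\delta}\qquad\text{for all }\omega.
\]
Given the phases at $\omega_0$, an edge of length $d$ has mean weight $\sqrt5\,\xi(\omega_0)\cos2\pi d$. Thus $\E X(\omega_0)\sim\sqrt{5n}\,\xi(\omega_0)$. By \eqref{eq:variance} and Lemma~\ref{lem:rank}, $M_n\ge cn^\delta$ with probability tending to one. So Theorem~\ref{thm:main} fails if the bound in (A3) is relaxed to $n^{-1/2+\delta}$.
\end{example}

\section{Algorithm}

The maximum over the whole band can be computed exactly in $O((n+N)\log n)$ time, where $N$ is the number of crossings.

\begin{enumerate}[leftmargin=2em]
\item Rank the responses, sort the phases at frequency $a$, and compute $W_n(a)$.
\item Store in a priority queue the next frequency at which each adjacent pair meets.
\item At each meeting, exchange the pair, and update the two affected edges and the queue.
\item Stop at frequency $b$, and return the largest value $M_n$ and the $p$-value \eqref{eq:pvalue}.
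\end{enumerate}

The sum $\hat L$ takes $O(n^2)$ operations. For the circular coefficient it is
\[
 \hat L=\frac{60(b-a)}n\sum_{i<j}|T_i-T_j|\;h\big(|R_i-R_j|/n\big)^2,
\]
which depends neither on the origin of time nor on that of the response circle. If only a grid of frequencies is searched, the maximum can only decrease, and the same formula is asymptotically conservative.

\section{Discussion}

As the trial frequency increases, the phases overtake one another, and each overtaking changes two edges of the cycle. The rank periodogram therefore behaves locally like an Ornstein--Uhlenbeck process on the frequency scale $1/n$. Its clock runs at the rate of overtaking, weighted by the squared size of the resulting jumps. Under (A1)--(A3), this rate is the only feature of the joint law that affects the highest peak. Harmonic resonances are present, but they are too few and too weak to change the false alarm probability. The population coefficient of \cite{majumdar2026} supplies the null hypothesis, and the exponent $1/2$ in that hypothesis is best possible.

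The results have limits. They are asymptotic, and we have not assessed their accuracy by simulation. They concern rank statistics, and do not cover string lengths computed from raw measurements. For deterministic schedules we have proved only an upper bound, and only for iid responses. We also claim no optimality of power, since Chatterjee's statistic is known to be weak against smooth local alternatives \cite{shi2022}. It would be useful to identify the deterministic schedules for which the bound of Theorem~\ref{thm:fixed} is attained, and those for which the robustness to red noise persists.

\end{document}
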